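# State Secrecy Without a Model: One Finite-Rate Code for All Smooth Mixing Markov Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider remote state estimation over a packet-dropping link with a passive eavesdropper who knows the plant exactly, while the sensor and the user have no model of it. We construct a single causal, keyless, finite-rate code for all fully observed Markov plants whose transition densities are positive, smooth and sufficiently mixing on the range of the sensor's quantizer. This class contains every stable linear Gaussian system with nondegenerate covariances, and a nonparametric family of nonlinear, non-Gaussian systems. The user obtains the exact quantized state, except for a small fraction of withheld samples. Suppose that $N$ packets have reached the user but not the eavesdropper. Then, even if she listens forever, her minimum mean square error (mmse) for any bounded function of the trajectory is at least the open-loop prediction error from that time, minus a term exponentially small in $N$ and in the rate. The unknown model affects this term only through a constant factor. The main step is a withholding rule under which the reported sequences of all these plants have square-integrable densities with respect to one fixed law. We also prove that such secrecy is impossible for codes that always deliver a finely quantized state, already for a Gaussian plant with an unknown offset. The construction is information theoretic, and we do not claim computational efficiency.

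## I. Introduction

We study whether a sensor can hide the state of a plant from an eavesdropper without sharing a key with the user and without knowing the plant. The only advantage of the user is that the eavesdropper occasionally misses a packet, perhaps only once.

For known linear Gaussian plants, Tsiamis, Gatsis and Pappas showed that this advantage is enough [1]–[3]. Their State-Secrecy Codes transmit $x_k-L^{k-t_k}x_{t_k}$, where $t_k$ is the last acknowledged time and $L$ is computed from the system matrix and the noise covariance. After one missed packet, the eavesdropper's error for the current state behaves asymptotically like the open-loop error. These codes need the model and real-valued packets, and they do not protect past states. For a stable plant $L^{-1}$ is stable, so if all packets after time $k$ reach both receivers, the eavesdropper eventually recovers $x_k=-\sum_{j\ge1}L^{-j}(x_{k+j}-Lx_{k+j-1})$.

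When packets have finitely many bits, the model appears to be indispensable. The eavesdropper can decode under every possible value of the missed packet and test which result has the statistics of the plant. Any persistent statistical defect of the wrong candidates exposes them. This is Shannon's unicity phenomenon [4]. Learning the model online does not remove the defect, since the redundancy of learning $d$ parameters grows like $\frac d2\log t$ [5].

We show that the model can nevertheless be dispensed with for smooth mixing Markov plants. The sensor withholds a small fraction of its samples by a private, random, state-dependent rule. The rule is built so that changing the plant has exactly the same effect on the reported data as changing the sensor's private randomness. As a result, the total redundancy over the infinite horizon is finite, although the class of plants is infinite dimensional (Theorem 1). A finite secret then lasts forever (Theorem 2).

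Later schemes for secure estimation, such as [6], [7], also work with a known linear model, as does the finite-alphabet scheme of [8] for unstable plants. Withholding was used in [9], [10] to deprive the eavesdropper of measurements. Here it serves to blur the model. In cryptography, short keys are known to hide every function of a high-entropy message [11]–[13], and making wrong keys decode to plausible messages is the principle of [14], [15]. The closest results are due to Ryabko. For a block of data, a key of constant length suffices if the source law is known [16], and a key logarithmic in the block length suffices for an unknown finite Markov chain [17], [18]. An earlier construction handles unknown memoryless sources by leaving the type of each block unencrypted [19].

Several of our ingredients are classical: homophonic coding [20], hashing by convolution [21], and extracting secrets from lost packets [22]. Hiding a function by adding a Gaussian field is familiar from differential privacy [23]. To our knowledge, the new element is a causal rule that adds such a field to the logarithms of all multi-step transition densities of a plant without knowing them.

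Our conclusions are the following.

- One finite-rate code serves every plant that satisfies Assumption 1. It protects all bounded functions of the trajectory, relative to open-loop prediction, against an eavesdropper who sees the entire future of the transmission. Leakage tends to zero whenever she misses infinitely many delivered packets, however rarely.
- Withholding is necessary. Consider a Gaussian plant with an unknown offset and any finite-rate code that always delivers the quantized state. An eavesdropper who misses $o(\log t)$ packets comes within a factor of four of the quantization error, on average over offsets and along a sequence of horizons (Theorem 3).

## II. Problem formulation

### A. Dynamical system model

The plant is a time-homogeneous Markov chain $x_0,x_1,\dots$ in $\mathbb R^n$, and the sensor observes $x_k$. A quantizer is given by disjoint bounded Borel cells $C_1,\dots,C_q$ with union $\Omega$. The *label* of $x_k$ is $y_k=i$ if $x_k\in C_i$, and $y_k=0$ if $x_k\notin\Omega$.

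To treat the initial law like a transition, fix a point $*\notin\Omega$. Regard $\{*\}$ as an additional cell, and put $\Omega_*=\Omega\cup\{*\}$ and $x_{-1}=*$. For $\ell\ge1$ and $x\in\Omega$, let $p_\ell(x,\cdot)$ be the density on $\Omega$ of the $\ell$-step transition from $x$. Let $p_\ell(*,\cdot)$ be the density on $\Omega$ of $x_{\ell-1}$.

For a function $g$ on $\Omega_*\times\Omega$, let $\|g\|$ be the infimum of the numbers $c$ with the following property: on each product of two cells, $g$ agrees with a $C^{2n+1}$ function on $\mathbb R^{2n}$ whose derivatives of orders $0,\dots,2n+1$ are bounded by $c$.

**Assumption 1.** The densities $p_\ell$ exist, and on $\Omega_*\times\Omega$ they satisfy
$$
p_\ell(x,x')=\exp\{g_0(x')+g_\ell(x,x')\},\qquad
M^2:=\sum_{\ell\ge0}(1+\ell)^{10}\|g_\ell\|^2<\infty. \tag{1}
$$

Thus the densities are positive and smooth on the cells, and they converge to $e^{g_0}$ at a polynomial rate. The next proposition gives examples.

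**Proposition 1.** Let $x_{k+1}=f(x_k)+w_{k+1}$, with i.i.d. noise independent of $x_0$. Suppose that:

1. $f$ is $C^{2n+1}$, and $|f(x)|_\circ\le\lambda|x|_\circ+c$ for some norm $|\cdot|_\circ$ and some $\lambda<1$;
2. the noise has a positive $C^{2n+1}$ density $p_w$ whose derivatives of orders $0,\dots,2n+1$ are $O((1+|w|)^{-n-2})$;
3. $x_0$ has a finite mean and a positive $C^{2n+1}$ density.

Then Assumption 1 holds for every quantizer.

This covers every stable linear system with Gaussian noise and Gaussian initial state of positive definite covariance. The system matrix may be singular.

### B. Channel model

At time $k$ the sensor forms a *record* $z_k$ in a fixed finite alphabet, using $x_{0:k}$ and private randomness. The packet sent at time $k$ consists of the records that have not yet been acknowledged.

As in [1], $\gamma_{u,k}=1$ means that the user receives this packet, and $\gamma_k=1$ means that the eavesdropper does. Acknowledgments are reliable and public. The user therefore holds $z_{0:k}$ whenever $\gamma_{u,k}=1$. The outcomes are independent of the plant and of the sensor's randomness. We condition on them throughout, so they are arbitrary fixed sequences.

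**Definition 1 (Critical event [1]).** Time $k$ is *critical* if $\gamma_{u,k}=1$ and $\gamma_k=0$. We write $N_t$ for the number of critical times in $\{0,\dots,t\}$.

A record formed at a critical time is never retransmitted, so the eavesdropper never sees it. The sensor and the user do not know which times are critical.

### C. MMSE estimation

The eavesdropper knows the code, the channel outcomes and the law of the plant. Her information $\mathcal I_k$ consists of the packets intercepted up to time $k$, and $\mathcal I_\infty$ consists of all the packets that she ever intercepts. We write
$$
\operatorname{mmse}(F\mid\mathcal I)=\mathbb E\,|F-\mathbb E[F\mid\mathcal I]|^2 .
$$

### D. Problem

We compare the eavesdropper with an open-loop predictor that knows the exact states before time $t$ and receives nothing afterwards.

**Definition 2 (Leakage).** The leakage from time $t$ onward is
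$$
\varepsilon_t=\sup_{|F|\le1}\big\{\operatorname{mmse}(F\mid x_{0:t-1})-\operatorname{mmse}(F\mid\mathcal I_\infty)\big\}, \tag{2}
$$
where $F$ ranges over measurable functions of the whole trajectory $(x_0,x_1,\dots)$.

Since (2) uses $\mathcal I_\infty$, small leakage means that a state remains protected after it has become a past state. We seek a code that does not depend on the plant, delivers almost all labels to the user, and makes $\varepsilon_t$ small.

## III. Coding scheme

The code has two parameters, a withholding level $\eta\in(0,1)$ and an integer $R\ge1$. It withholds some labels, converts the result into symbols of the field $\mathbb F$ with $2^R$ elements, and masks these symbols. Put $\tau=10^{-6}\eta$.

### A. Withholding

Suppose that the sensor reports $x_k$ with probability proportional to $e^{\xi(x_{k-1},x_k)}$, where $\xi$ is a small private random function. Along a run of reported samples, the plant then enters only through $\ln p_1+\xi$, so a change of plant can be absorbed into $\xi$.

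The difficulty lies in the gaps. The transition across a gap depends on the rejected states, and it can reveal $p_1$ and $\xi$ separately. We avoid this by arranging that the probability of reporting all times in a given set depends only on the states at those times. Two lemmas prepare the construction.

**Lemma 1 (Expansion).** There are countably many Borel functions $\phi_\nu$ on $\Omega_*\times\Omega$ and a constant $c_1$, depending only on the quantizer, with the following properties. First, $\sum_\nu\sup|\phi_\nu|\le1$. Second, every $g$ with $\|g\|<\infty$ has an expansion $g=\sum_\nu b_\nu\phi_\nu$ with $\sum_\nu b_\nu^2\le c_1\|g\|^2$.

For an array $\zeta=(\zeta_{\ell\nu})_{\ell\ge0,\nu}$, set
$$
Z(\zeta)=\sum_{\ell\ge0}(1+\ell)^{-2}\sum_\nu|\zeta_{\ell\nu}|\sup|\phi_\nu| .
$$
When $Z(\zeta)<\infty$, define
$$
\xi^\zeta_0(x')=\tau\sum_\nu\zeta_{0\nu}\phi_\nu(*,x'),\qquad
\xi^\zeta_\ell(x,x')=\frac{\tau}{(1+\ell)^5}\sum_\nu\zeta_{\ell\nu}\phi_\nu(x,x')\quad(\ell\ge1). \tag{3}
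$$
These functions are linear in $\zeta$. We extend them by zero outside their domains.

Let $\Gamma$ be the law of an array of independent standard Gaussians. The mean of $Z$ under $\Gamma$ is less than $2$, so $\Gamma(Z\le4)\ge\frac12$. On the event $Z\le4$,
$$
|\xi_\ell^\zeta|\le4\tau(1+\ell)^{-3}\quad\text{for all }\ell\ge0. \tag{4}
$$

Next, consider a renewal process on the integers whose gaps have the law
$$
a_\ell=\eta\,\ell^{-3}\quad(\ell\ge2),\qquad a_1=1-\sum_{\ell\ge2}a_\ell .
$$
Let $r_\ell$ be the probability of a renewal at time $\ell$, given one at time $0$.

**Lemma 2 (Sampling).** We have $r_\ell\ge1-\eta/2$ for all $\ell$. Moreover, let the numbers $\alpha(s,t)$, $-1\le s<t$, satisfy $|\alpha(s,t)|\le4\tau(1+t-s)^{-3}$. Then there is a random set $\mathcal T$ of times such that, whenever $-1=t_0<t_1<\dots<t_m$,
$$
\mathbb P(t_1,\dots,t_m\in\mathcal T)=\prod_{j=1}^m r_{t_j-t_{j-1}}\,e^{\alpha(t_{j-1},t_j)}. \tag{5}
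$$
It can be sampled sequentially, with the decision at time $t$ using only earlier decisions and the numbers $\alpha(s',t')$ with $t'\le t$.

**Definition 3 (Withholding rule).** Before time $0$, the sensor privately draws $\zeta$ from $\Gamma$ conditioned on $Z\le4$. It samples $\mathcal T$ by Lemma 2 with $\alpha(s,t)=\xi^\zeta_{t-s}(x_s,x_t)$. If $k\in\mathcal T$ and $x_k\in\Omega$, it sets $\tilde y_k=y_k$ with probability $\exp\{\xi_0^\zeta(x_k)-4\tau\}$, using a fresh coin. In all other cases it sets $\tilde y_k=0$.

The rule is causal and makes no use of the plant's law. The user never needs $\zeta$.

**Theorem 1 (Common reference law).** For every trajectory and every $k$, the rule gives $\tilde y_k=y_k$ with probability at least $1-\eta$. Furthermore, there is a probability law $\mu$ on $\{0,\dots,q\}^{\mathbb N}$, depending only on the quantizer and $\eta$, such that for every plant satisfying Assumption 1 and every measurable $G\ge0$,
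$$
\mathbb E\,G(\tilde y_0,\tilde y_1,\dots)\le K\Big(\int G^2\,d\mu\Big)^{1/2},\qquad K=2\exp(cM^2/\eta^2). \tag{6}
$$
The constant $c$ depends only on the quantizer.

### B. Whitening and masking

The rest of the code is designed as if $\tilde y$ had the law $\mu$. We write $\mathbb Q$ for probabilities in this fictitious system and $\mathbb P$ for the true ones.

Suppose that symbols $u_{0:k-1}\in\mathbb F^k$ have been produced, and put
$$
\pi_k(i)=\mathbb Q(\tilde y_k=i\mid u_{0:k-1}),\qquad i=0,\dots,q.
$$
In a fixed ordering of $\mathbb F$, take consecutive blocks $S_0,\dots,S_q$ of sizes $\lfloor2^R\pi_k(i)\rfloor$. Let $S_\perp$ be the remainder, which has at most $q$ elements. If $\tilde y_k=i$, then
$$
u_k\ \text{is drawn uniformly from}\ 
\begin{cases}S_i&\text{with probability }|S_i|/(2^R\pi_k(i)),\\ S_\perp&\text{otherwise.}\end{cases} \tag{7}
$$
If $\pi_k(i)=0$, take $u_k=0$. This case has $\mathbb Q$-probability zero.

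Under $\mathbb Q$, every element of $\mathbb F$ has conditional probability $2^{-R}$. Hence the $u_k$ are i.i.d. uniform under $\mathbb Q$, and $\pi_k$ is defined for every history.

**Definition 4 (Model-free state-secrecy code).** At time $k$ the sensor draws fresh independent uniform elements $\kappa_k,\sigma_k\in\mathbb F$ and forms the $3R$-bit record
$$
z_k=(\kappa_k,\sigma_k,v_k),\qquad v_k=u_k+\sum_{j=0}^k\sigma_{k-j}\kappa_j. \tag{8}
$$
From $z_{0:k}$ the user computes $u_{0:k}$. It outputs $\hat y_k=i$ if $u_k\in S_i$, and $\hat y_k=0$ if $u_k\in S_\perp$.

### C. Secrecy guarantees

**Theorem 2 (Secrecy without a model).** Fix the quantizer, $\eta$ and $R$, and use the code of Definition 4. Let the plant satisfy Assumption 1, and let $K$ be as in (6). There is a sequence $\delta_t\to0$, depending on the plant and the code but not on the channel outcomes, such that the following hold.

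(i) The user is never given a wrong cell: $\hat y_k\in\{y_k,0\}$ almost surely. Moreover,
$$
\mathbb P(\hat y_k\ne y_k)\le\eta+\min\big\{K\sqrt{q2^{-R}},\ q2^{-R}+\delta_k\big\}. \tag{9}
$$

(ii) For every $t$,
$$
\varepsilon_t\le4K\,2^{-RN_t/2}. \tag{10}
$$

(iii) If time $t$ is critical, then
$$
\varepsilon_t\le2^{-R}+8\delta_t. \tag{11}
$$

The constant $K$ does not depend on $R$. Given any bound on $M$, one choice of $R$ therefore makes a single critical event sufficient for any prescribed leakage. Without such a bound, (11) shows that a single late critical event is still effective, and (10) gives $\varepsilon_t\to0$ whenever $N_t\to\infty$.

The next corollary gives the analogue of the requirement that [1] imposes on stable states, now against an eavesdropper who may also use all later packets.

**Corollary 1.** Let the plant satisfy the hypotheses of Proposition 1, with $|x_k|^2$ uniformly integrable. Put
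$$
\Delta_k=\operatorname{tr}\operatorname{Cov}(x_k)-\operatorname{mmse}(x_k\mid\mathcal I_\infty).
$$
If there are infinitely many critical times, then $\Delta_k\to0$. Also, for every $\beta>0$ and all sufficiently large $R$, one critical time suffices for $\limsup_k\Delta_k\le\beta$.

Theorem 2 combines Theorem 1 with an exact formula for the mask.

**Lemma 3 (Mask).** Let $\mathcal C$ be a set of times. Let $V$ consist of all $\sigma_k$, all $v_k$, and the $\kappa_k$ with $k\notin\mathcal C$. Mark each element of $\mathcal C$ independently with probability $1-2^{-R}$, and let $J$ be the first marked time, with $J=\infty$ if there is none. Then every $G=G(u_0,u_1,\dots)\in L^2(\mathbb Q)$ satisfies
$$
\mathbb E_{\mathbb Q}\big(\mathbb E_{\mathbb Q}[G\mid V]\big)^2=\sum_{0\le j\le\infty}\Pr(J=j)\,\mathbb E_{\mathbb Q}G_j^2, \tag{12}
$$
where $G_j=\mathbb E_{\mathbb Q}[G\mid u_{0:j-1}]$ and $G_\infty=G$.

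**Remark 1 (Why the logarithm disappears).** The lower bound of [5] assumes that the parameter can be estimated with increasing precision. By (6), the reported sequences of all our plants are dominated by one probability law. No uncountable family of plants can therefore be told apart with certainty, even from infinitely many reports. The user follows the state, but gives up exact identification of the plant.

**Remark 2 (Role of the heavy tail).** The sensor must perturb the transition density at every lag. Lemma 2 tolerates a perturbation at lag $\ell$ comparable to the probability of a gap of length $\ell$. Polynomially distributed gaps leave room for every geometric mixing rate, which is why that rate need not be known.

## IV. Extensions and Discussion

**Withholding is necessary.** Consider the plants
$$
x_k=\theta+w_k,\qquad w_k\ \text{i.i.d. }\mathcal N(0,I),\qquad\theta\in\Theta, \tag{13}
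$$
where $\Theta\subset\mathbb R^n$ is a closed cube of arbitrarily small positive side. Let $D(\theta)=\operatorname{mmse}_\theta(x_0\mid y_0)$ be the quantization error.

**Theorem 3 (Codes that never withhold).** Let $\gamma_{u,k}=1$ for all $k$. Consider any causal randomized code that does not depend on $\theta$, has records in a fixed finite alphabet, and makes $y_k$ almost surely a function of $z_{0:k}$ for every $k$. If $N_t=o(\log t)$, then for the plants (13),
$$
\liminf_{T\to\infty}\int_\Theta\frac1T\sum_{k<T}\operatorname{mmse}_\theta(x_k\mid\mathcal I_k)\,d\theta\le4\int_\Theta D(\theta)\,d\theta. \tag{14}
$$

For a fine quantizer of wide range, $D$ is close to zero, so the eavesdropper tracks even the current state. Now take the same plants and any such channel outcomes with $N_t\to\infty$. By Corollary 1, our code drives her error to the open-loop value $n$, for every $\eta>0$.

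**Shared keys and finite sources.** If $\kappa_0$ is shared in advance and omitted from the first record, the proof of (10) gives $\varepsilon_0\le4K2^{-R/2}$ even when every packet is intercepted. A finite Markov chain with positive initial and transition probabilities fits Assumption 1: represent its symbols by unit intervals, and let the sensor draw a uniform point in the current interval. For such chains, the logarithmic key of [17] can thus be replaced by a key of plant-dependent constant length, with no delay, in exchange for a small fraction of erasures.

**Bounded packet length.** Packets grow during a burst of losses at the user. To cap their length, let the sensor form a record only when fewer than a fixed number are unacknowledged. The record times are then determined causally by the acknowledgments. Run Definition 3 at all times, and apply (7) and (8) along the record times. The proof of Theorem 2 is unchanged, except that (i) refers to record times and only critical record times are counted.

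**Limitations.** Unlike [1], we do not cover unstable plants, and the user receives a quantized state with occasional omissions. The constant $K$ can be very large. The code uses unbounded memory and ideal private randomness, and it requires the conditional probabilities of an infinite-dimensional mixture. Theorem 2 establishes what is possible, and does not give a lightweight implementation.

## V. Conclusion

For smooth mixing Markov plants, a few missed packets can protect the subsequent trajectory forever, at finite rate and without a model of the plant. The price is a small fraction of withheld samples, and this fraction cannot be zero. Efficient implementations, output measurements and control through the user remain open. So does the question of whether the withheld fraction can tend to zero over time.

## Appendix

### Two standard facts

**Harris' theorem [24].** Let $P$ be a Markov kernel, and let $W\ge0$ satisfy $PW\le\lambda W+c$ with $\lambda<1$. Suppose that on each sublevel set of $W$, the measures $P(x,\cdot)$ dominate a common nonzero measure. Then there are an invariant probability $\pi$ and constants $C$ and $\rho<1$ such that, for all bounded measurable $h$,
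$$
|P^mh(x)-\pi(h)|\le C\rho^m(1+W(x))\sup|h|. \tag{15}
$$

**Cameron–Martin theorem [25].** If $\zeta\sim\Gamma$ and $h$ is a square-summable array, then the law of $\zeta+h$ has a density $L_h$ with respect to $\Gamma$, and $\int L_h^2\,d\Gamma=e^{|h|^2}$.

### Proof of Proposition 1

The noise has a finite mean, so $W=|\cdot|_\circ$ satisfies the drift condition. The transition density is positive and continuous, which gives the minorization. Hence (15) holds.

Put $h_{x'}(y)=p_w(x'-f(y))$. The invariant density $p_\infty(x')=\pi(h_{x'})$ is positive and $C^{2n+1}$. For $\ell\ge2$,
$$
p_\ell(x,x')-p_\infty(x')=\int_{\mathbb R^n}p_1(x,y)\big[P^{\ell-2}h_{x'}(y)-\pi(h_{x'})\big]\,dy .
$$
Here $p_1(x,y)=p_w(y-f(x))$, except that for $x=*$ it is the density of $x_0$.

Derivatives in $x'$ fall on $h_{x'}$ and leave it bounded, so (15) applies to them. Derivatives in $x$ fall on $p_w(y-f(x))$. They are $O((1+|y|)^{-n-2})$ locally uniformly in $x$, and hence integrable against $1+W$. For $x=*$ we use an extension that is constant in $x$, together with $\mathbb EW(x_0)<\infty$.

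Thus every $p_\ell$ is positive and $C^{2n+1}$, and on each ball $p_\ell\to p_\infty$ in $C^{2n+1}$ at rate $O(\rho^\ell)$. Take $g_0=\ln p_\infty$ and $g_\ell=\ln(p_\ell/p_\infty)$. Multiplying by a fixed smooth cutoff shows that all the norms in (1) are finite and that $\|g_\ell\|=O(\rho^\ell)$. ∎

### Proof of Theorem 1

*Part A: withholding probability.* Condition on $\zeta$ and on the trajectory. If $x_k\notin\Omega$, then $\tilde y_k=y_k=0$. Otherwise, by (4) and Lemma 2, the probability that $\tilde y_k=y_k$ is
$$
r_{k+1}\exp\{\xi^\zeta_{k+1}(*,x_k)+\xi^\zeta_0(x_k)-4\tau\}\ge(1-\eta/2)e^{-9\tau}\ge1-\eta.
$$

*Part B: the reference law.* Take times $-1=t_0<t_1<\dots<t_m$ and labels $i_1,\dots,i_m\in\{1,\dots,q\}$. Write $\ell_j=t_j-t_{j-1}$ and $s_0=*$. For an array $\psi$ with $Z(\psi)<\infty$, define
$$
\varrho_\psi(\mathbf t,\mathbf i)=\int_{C_{i_1}\times\dots\times C_{i_m}}\prod_{j=1}^m r_{\ell_j}\exp\big\{\xi^\psi_{\ell_j}(s_{j-1},s_j)+\xi^\psi_0(s_j)-4\tau\big\}\,ds_1\cdots ds_m, \tag{16}
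$$
with the value $1$ when $m=0$. Call $\psi$ *admissible* if some law $\mu_\psi$ on $\{0,\dots,q\}^{\mathbb N}$ assigns probability $\varrho_\psi(\mathbf t,\mathbf i)$ to the event that the coordinates $t_1,\dots,t_m$ equal $i_1,\dots,i_m$, for all $\mathbf t$ and $\mathbf i$.

The indicator of the symbol $0$ is one minus the sum of the other indicators. Inclusion–exclusion therefore expresses every cylinder probability as a finite signed sum of the numbers (16), so $\mu_\psi$ is unique. These sums are consistent for every $\psi$, so admissibility means exactly that they are all nonnegative. Hence the admissible set is Borel, and $\psi\mapsto\mu_\psi$ is measurable on it.

For all other $\psi$, let $\mu_\psi$ be the point mass at the zero sequence. Define
$$
\mu=\int\mu_\psi\,\Gamma(d\psi).
$$
No plant enters this definition.

*Part C: a plant is a shift.* By Lemma 1 and (1), there is an array $h$ such that
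$$
\xi_\ell^h=g_\ell\ \text{ for all }\ell\ge0,\qquad|h|^2\le c_1M^2/\tau^2 .
$$
For $\ell=0$, expand $g_0$ as a function of $(x,x')$ and set $x=*$. Since $h$ is bounded, $Z(h)<\infty$.

Given $\zeta$ and the trajectory, (5) shows that the probability of $\tilde y_{t_j}=i_j$ for all $j$ equals
$$
\prod_{j=1}^m\mathbf 1_{C_{i_j}}(x_{t_j})\,r_{\ell_j}\exp\big\{\xi^\zeta_{\ell_j}(x_{t_{j-1}},x_{t_j})+\xi_0^\zeta(x_{t_j})-4\tau\big\}.
$$
This involves only $x_{t_1},\dots,x_{t_m}$. By the Markov property and (1), their joint density on $\Omega^m$ is
$$
\prod_{j=1}^m\exp\big\{\xi^h_{\ell_j}(s_{j-1},s_j)+\xi_0^h(s_j)\big\}.
$$
Integrating and using the linearity of (3), we obtain $\varrho_{\zeta+h}(\mathbf t,\mathbf i)$. Consequently, whenever $Z(\zeta)\le4$, the array $\zeta+h$ is admissible, and the law of $\tilde y$ given $\zeta$ is $\mu_{\zeta+h}$.

Now use $\Gamma(Z\le4)\ge\frac12$, the Cameron–Martin theorem, and the Cauchy–Schwarz and Jensen inequalities. For $G\ge0$,
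$$
\mathbb E\,G(\tilde y)\le2\int\mu_{\zeta+h}(G)\,\Gamma(d\zeta)
=2\int\mu_\psi(G)L_h(\psi)\,\Gamma(d\psi)
\le2e^{|h|^2/2}\Big(\int G^2d\mu\Big)^{1/2}.
$$
This is (6) with $c=10^{12}c_1/2$. ∎

### Proof of Theorem 2

The conditional law of $u$ given $\tilde y$ is the same under $\mathbb P$ and $\mathbb Q$. By (6) and Jensen's inequality,
$$
\mathbb E\,G(\tilde y,u)\le K\big(\mathbb E_{\mathbb Q}G(\tilde y,u)^2\big)^{1/2}\quad\text{for all }G\ge0. \tag{17}
$$
In particular, the true law of $u$ has a density $\Lambda$ with respect to its law under $\mathbb Q$, and $\mathbb E_{\mathbb Q}\Lambda^2\le K^2$. The same $\Lambda(u)$ is the density of $(u,\kappa,\sigma)$. Put
$$
\Lambda_t=\mathbb E_{\mathbb Q}[\Lambda\mid u_{0:t-1}],\qquad\delta_t=\mathbb E_{\mathbb Q}|\Lambda-\Lambda_t|.
$$
Martingale convergence gives $\delta_t\to0$.

*Proof of (i).* By (17), the event $\pi_k(\tilde y_k)=0$ also has $\mathbb P$-probability zero. Outside it, $\hat y_k=\tilde y_k$ unless $u_k\in S_\perp$, in which case $\hat y_k=0$.

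We have $\mathbb Q(u_k\in S_\perp\mid u_{0:k-1})\le q2^{-R}$. Hence (17) gives $\mathbb P(u_k\in S_\perp)\le K\sqrt{q2^{-R}}$. Replacing $\Lambda$ by $\Lambda_k$ gives $\mathbb P(u_k\in S_\perp)\le q2^{-R}+\delta_k$. Adding the withholding probability from Theorem 1 proves (9).

*Proof of (ii).* Let $\mathcal C$ be the set of critical times, and let $V$ be as in Lemma 3. Then $\mathcal I_\infty$ is a function of $V$. Fix $F$ with $|F|\le1$, and choose versions of
$$
\bar F=\mathbb E[F\mid u],\qquad F_t=\mathbb E[F\mid u_{0:t-1}]
$$
that are bounded by $1$ everywhere. Since $(\kappa,\sigma)$ is independent of $(x,u)$, we also have $\bar F=\mathbb E[F\mid u,V]$. The symbols $u_{0:t-1}$ are functions of $x_{0:t-1}$ and of randomness independent of the plant. Therefore
$$
\operatorname{mmse}(F\mid u_{0:t-1})\ge\operatorname{mmse}(F\mid x_{0:t-1}). \tag{18}
$$

Set $G=\Lambda(\bar F-F_t)$. Then $\mathbb E_{\mathbb Q}G^2\le4K^2$, and $G_j=0$ for $j\le t$. Also $\Pr(J>t)=2^{-RN_t}$. For any estimator $e=e(V)$ with $|e|\le1$, formula (12) gives
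$$
\mathbb E[(F-F_t)e]=\mathbb E_{\mathbb Q}\big[\mathbb E_{\mathbb Q}[G\mid V]\,e\big]\le2K\,2^{-RN_t/2}.
$$
Because $F-F_t$ is orthogonal to $F_t$,
$$
\begin{aligned}
\mathbb E(F-e)^2&=\mathbb E(F-F_t)^2+\mathbb E(F_t-e)^2-2\,\mathbb E[(F-F_t)e]\\
&\ge\operatorname{mmse}(F\mid u_{0:t-1})-4K2^{-RN_t/2}.
\end{aligned}
$$
Take $e=\mathbb E[F\mid\mathcal I_\infty]$ and apply (18).

*Proof of (iii).* Now take $\mathcal C=\{t\}$. Again $\mathcal I_\infty$ is a function of $V$, and by (8) so is $u_{0:t-1}$. Formula (12) becomes
$$
\operatorname{mmse}_{\mathbb Q}(G\mid V)=(1-2^{-R})\operatorname{mmse}_{\mathbb Q}(G\mid u_{0:t-1}).
$$
Apply it to $G=\sqrt{\Lambda_t}\,\bar F$, and let $\mathbb P'=\Lambda_t\,\mathbb Q$. The factor $\Lambda_t$ is known under both conditionings, so
$$
\operatorname{mmse}_{\mathbb P'}(\bar F\mid V)=(1-2^{-R})\operatorname{mmse}_{\mathbb P'}(\bar F\mid u_{0:t-1}).
$$
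All squared errors involved are at most $4$. Replacing $\mathbb P'$ by $\mathbb P$ thus changes each mmse by at most $4\delta_t$. Adding $\mathbb E(F-\bar F)^2$ and using orthogonality, we obtain
$$
\operatorname{mmse}(F\mid V)\ge(1-2^{-R})\operatorname{mmse}(F\mid u_{0:t-1})-8\delta_t.
$$
Together with (18) and $\operatorname{mmse}(F\mid x_{0:t-1})\le1$, this proves (11). ∎

### Proof of Corollary 1

Fix $t$, a coordinate $j$ and $B>0$. Let $F_k$ be $x_{k,j}$ clipped to $[-B,B]$. By (2),
$$
\operatorname{Var}\mathbb E[F_k\mid\mathcal I_\infty]\le\operatorname{Var}\mathbb E[F_k\mid x_{0:t-1}]+B^2\varepsilon_t .
$$
The first term on the right tends to zero as $k\to\infty$, by (15) and bounded convergence. Since $\Delta_k=\sum_j\operatorname{Var}\mathbb E[x_{k,j}\mid\mathcal I_\infty]$, it follows that
$$
\limsup_k\Delta_k\le2nB^2\varepsilon_t+2\sup_k\mathbb E\big[|x_k|^2;\ |x_k|>B\big].
$$
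Choose $B$ to make the last term small, and then apply (10). ∎

### Proof of Theorem 3

All laws $\mathbb P_\theta$ are mutually absolutely continuous on finite horizons. Let $H_k=z_{0:k-1}$. Define the conditional probabilities
$$
p_\theta^k=\mathbb P_\theta(z_k\mid H_k),\qquad\hat p_\theta^k=\mathbb P_\theta(z_k\mid\mathcal I_{k-1}),
$$
evaluated at the realized records.

We use one elementary inequality. For probability mass functions $\nu\ll\nu'$ and numbers $\epsilon,B>0$,
$$
\mathbb E_\nu\min\big\{\epsilon^{-2}\ln^2(\nu'/\nu),\,B^2\big\}\le2e^{\epsilon B}\epsilon^{-2}\,\mathrm{KL}(\nu\|\nu'). \tag{19}
$$
To see this, let $\omega(a)=e^a-1-a$. Then $\mathbb E_\nu\,\omega(\ln(\nu'/\nu))\le\mathrm{KL}(\nu\|\nu')$, while $\omega(\epsilon a)\ge\frac12e^{-\epsilon B}\epsilon^2\min\{a^2,B^2\}$.

*Part A: a period in which the missed packets hardly matter.* Let $i_k(\theta)=I_\theta(z_k;H_k\mid\mathcal I_{k-1})$ if packet $k$ is intercepted, and let $i_k(\theta)=0$ otherwise. The conditional entropy of $H_k$ given $\mathcal I_{k-1}$ starts at zero. It falls by $i_k(\theta)$ at an intercepted step. At a missed step it rises by at most the logarithm $b$ of the alphabet size. Hence $\sum_{k<T}i_k(\theta)\le bN_T$.

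Let $\iota_k$ be the integral of $i_k$ over the unit neighborhood of $\Theta$. Then $\sum_{k<T}\iota_k=o(\log T)$. For each integer $m\ge2$, there is therefore a power $T=T_m\ge m$ of $m$ such that
$$
\sum_{T/m\le k<T}\iota_k\le1/m. \tag{20}
$$
All limits below are taken as $m\to\infty$.

Put $\epsilon=T^{-1/2}$, fix a coordinate $j$, and let $\theta'$ be $\theta$ with $\epsilon$ added to coordinate $j$. Choose $\theta$ uniformly in $\Theta$. Choose $k$ uniformly among the $(1-o(1))T$ intercepted times in $[T/m,T)$. Draw the data from $\mathbb P_\theta$, and write $\mathsf E$ for the resulting expectation. By (20),
$$
\mathsf E\,[i_k(\theta)+i_k(\theta')]=o(\epsilon^2).
$$

Thus (19) gives $\epsilon^{-1}\ln(\hat p^k_\theta/p^k_\theta)\to0$ in probability. It also gives $\epsilon^{-1}\ln(\hat p^k_{\theta'}/p^k_{\theta'})\to0$ in probability when the data are drawn from $\mathbb P_{\theta'}$. This second convergence transfers to $\mathbb P_\theta$. Indeed, the Gaussian likelihood ratio over $T$ steps has second moment $e^{T\epsilon^2}=e$, so $\mathbb P_\theta(A)\le\sqrt{e\,\mathbb P_{\theta'}(A)}$ for events $A$ before time $T$. We conclude that
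$$
s:=\epsilon^{-1}\ln\frac{p^k_{\theta'}}{p^k_\theta}\quad\text{and}\quad
\hat s:=\epsilon^{-1}\ln\frac{\hat p^k_{\theta'}}{\hat p^k_\theta}\quad\text{satisfy}\quad s-\hat s\to0\text{ in probability.} \tag{21}
$$
The eavesdropper can compute $\hat s$ from $\mathcal I_k$.

*Part B: $s$ is close to the state.* The label $y_k$ is independent of $H_k$ and is a function of $(H_k,z_k)$. Hence
$$
p^k_\theta=\mathbb P_\theta(y_k)\,\mathbb P_\theta(z_k\mid H_k,y_k).
$$
Split $s=s'+s''$ according to these two factors. Define
$$
d_\theta(y_k)=\mathbb E_\theta[x_{k,j}-\theta_j\mid y_k],\qquad D_j(\theta)=1-\mathbb E_\theta\, d_\theta(y_k)^2 .
$$
Then $D_j(\theta)=\operatorname{mmse}_\theta(x_{k,j}\mid y_k)$ and $\sum_jD_j=D$.

Discard cells of Lebesgue measure zero. The remaining label probabilities are positive and smooth in $\theta$, with logarithmic derivative $d_\theta$ in direction $j$. Uniformly on $\Theta$, we therefore have $s'=d_\theta(y_k)+o(1)$, and the divergence between the label laws at $\theta$ and $\theta'$ is $\frac12\epsilon^2(1-D_j(\theta)+o(1))$.

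By data processing, the divergence between the two laws of $z_{0:T-1}$ is at most $\frac12T\epsilon^2$. By the chain rule, the expected divergences of the factors $\mathbb P(z_k\mid H_k,y_k)$, $k<T$, thus sum to at most $\frac12T\epsilon^2(D_j(\theta)+o(1))$. Now (19) gives, for each fixed $B$,
$$
\mathsf E\min\{(s'')^2,B^2\}\le\mathsf E\,D_j(\theta)+o(1). \tag{22}
$$

Choose $B>0$ with $|d_\theta|\le B/2$ on $\Theta$, and let $\hat d$ be $\hat s$ clipped to $[-B/2,B/2]$. Then $|\hat d-d_\theta|\le\min\{|\hat s-d_\theta|,B\}$. By (21) and (22), $\mathsf E(\hat d-d_\theta)^2\le\mathsf E D_j+o(1)$. Therefore
$$
\mathsf E(x_{k,j}-\theta_j-\hat d)^2\le2\,\mathsf ED_j+2\,\mathsf E(\hat d-d_\theta)^2\le4\,\mathsf ED_j+o(1).
$$
Sum over $j$. Each of the $o(T)$ omitted times has mmse at most $n$, so (14) follows. ∎

### Proof of Lemma 1

Choose $a>0$ with $\Omega_*\subset[-a,a]^n$. Let $\chi$ be smooth, equal to $1$ on $[-a,a]^{2n}$, and supported in $(-2a,2a)^{2n}$. For $m\in\mathbb Z^{2n}$, let
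$$
e_m(w)=\cos\frac{\pi\, m\cdot w}{2a}+\sin\frac{\pi\, m\cdot w}{2a}.
$$
These functions form a real Fourier basis on the larger cube. For each product of cells $C\times C'$, take
$$
\phi_{(C,C',m)}=c_0(1+|m|)^{-(2n+1)}\,\mathbf 1_{C\times C'}\,e_m .
$$
Their suprema are summable because $2n+1>2n$. Choose $c_0>0$ so that the sum is at most $1$.

Let $\tilde g$ extend $g|_{C\times C'}$ with derivatives bounded by $2\|g\|$. By Parseval's identity, the Fourier coefficients $\hat g_m$ of $\chi\tilde g$ satisfy
$$
\sum_m(1+|m|)^{2(2n+1)}\hat g_m^2\le c'\|g\|^2 .
$$
By Cauchy–Schwarz, the Fourier series converges uniformly, so its sum is $\chi\tilde g$. Take $b_{(C,C',m)}=c_0^{-1}(1+|m|)^{2n+1}\hat g_m$ and sum over the finitely many pairs of cells. ∎

### Proof of Lemma 2

Decompose the event that $\ell$ is not a renewal according to the last renewal before $\ell$. This gives
$$
1-r_\ell=\sum_{j=1}^\ell r_{\ell-j}\sum_{i>j}a_i\le\eta\sum_{i\ge2}\frac{i-1}{i^3}<\frac\eta2 .
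$$

We work with upper triangular matrices indexed by $\{-1,0,1,\dots\}$. Each entry of a product is a finite sum. Put
$$
\|X\|_\triangle=20\sup_{s\le t}(1+t-s)^3|X(s,t)| .
$$
This norm is submultiplicative, since
$$
\sum_{j=0}^\ell(1+j)^{-3}(1+\ell-j)^{-3}\le16(1+\ell)^{-3}\sum_{i\ge1}i^{-3}\le20(1+\ell)^{-3}.
$$

Let $\Pi_0(s,t)=a_{t-s}$ for $s<t$, with zero diagonal, and let $D_0=I-\Pi_0$. Then $U_0=D_0^{-1}$ has entries $r_{t-s}$. Let $U$ have unit diagonal and entries $r_{t-s}e^{\alpha(s,t)}$ for $s<t$, and put $E=U-U_0$. We have
$$
\|D_0\|_\triangle\le160,\qquad\|E\|_\triangle\le160\tau,\qquad\|D_0E\|_\triangle\le160^2\tau\le\tfrac12 .
$$
It follows that
$$
U^{-1}=(I+S)D_0,\qquad S=\sum_{m\ge1}(-D_0E)^m,\qquad\|S\|_\triangle\le2\cdot160^2\tau .
$$

Define $\Pi=I-U^{-1}=\Pi_0-SD_0$. This matrix is strictly upper triangular. For $\ell=t-s\ge1$,
$$
|(SD_0)(s,t)|\le\frac{2\cdot160^3}{20}\,\tau(1+\ell)^{-3}\le\eta(1+\ell)^{-3}\le a_\ell ,
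$$
so $\Pi$ has nonnegative entries. The rows of $D_0$ sum to zero, and the rows of $S$ and $D_0$ have uniformly bounded absolute sums. The rows of $SD_0$ therefore sum to zero as well. Hence $\Pi$ is a stochastic matrix.

Let $\mathcal T$ be the set of nonnegative times visited by the increasing Markov chain that starts at $-1$ and has transition matrix $\Pi$. From $s$, this chain visits $t$ with probability
$$
\sum_m\Pi^m(s,t)=(I-\Pi)^{-1}(s,t)=U(s,t).
$$
The strong Markov property now gives (5).

To sample sequentially, let $s$ be the last visit before $t$, and include $t$ with probability
$$
\frac{\Pi(s,t)}{1-\sum_{s<t'<t}\Pi(s,t')}.
$$
By triangularity, these entries of $\Pi$ depend only on entries of $U$ whose indices are at most $t$. ∎

### Proof of Lemma 3

Under $\mathbb Q$, the sequences $u,\kappa,\sigma$ are independent and i.i.d. uniform. By (8), so are $v,\kappa,\sigma$. Obtain $\kappa'$ from $\kappa$ by independently resampling the coordinates in $\mathcal C$, and put
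$$
u'_k=v_k-\sum_{j\le k}\sigma_{k-j}\kappa'_j=u_k+\sum_{j\le k}\sigma_{k-j}(\kappa_j-\kappa_j').
$$
Given $V$, the sequences $u$ and $u'$ are independent and identically distributed. The left side of (12) therefore equals $\mathbb E_{\mathbb Q}[G(u)G(u')]$.

The first index at which $\kappa$ and $\kappa'$ differ has the law of $J$ and is independent of $u$. Condition on $(u,\kappa,\kappa')$, and suppose that this index is $j<\infty$. Then $u'_k=u_k$ for $k<j$. For $m\ge0$, the symbol $u'_{j+m}$ equals $(\kappa_j-\kappa'_j)\sigma_m$ plus a function of $\sigma_{0:m-1}$. Since $\kappa_j-\kappa_j'\ne0$, the symbols $u'_j,u'_{j+1},\dots$ are conditionally i.i.d. uniform, and the conditional mean of $G(u')$ is $G_j$. If $\kappa=\kappa'$, then $u'=u$.

Finally, $\mathbb E_{\mathbb Q}[GG_j]=\mathbb E_{\mathbb Q}G_j^2$, which proves (12). ∎
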